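# A Sharp Limit on Adaptation in Gradient-Free Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient-free samplers spend a warm-up period learning the target, in the hope that later draws will escape the linear dependence on dimension of random walk Metropolis. We determine how far any method can realize this hope. Consider targets on $\mathbb R^P$ whose negative log-density has Hessian between $(1-\eta)I$ and $(1+\eta)I$, with $\eta\le1/2$. We prove that, after a warm-up of $N\ge P$ density evaluations, the optimal worst-case number of evaluations per new draw is
$$1+\frac{\eta^2P}{\log^2N},$$
up to factors polylogarithmic in $P$ and the inverse accuracy. The lower bound holds even if the sampler also receives $N$ arbitrary bits of information about the target. It therefore covers oracle-tuned elliptical slice samplers, surrogates and learned transport maps. The upper bound is attained by a sampler that learns a noisy version of the target and recenters its Gaussian auxiliary distribution for every draw. For fixed $\eta$, no polynomial warm-up improves on linear scaling, and nearly dimension-free sampling becomes possible when $\log N$ reaches $\sqrt P$, up to logarithmic factors.

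## 1 Introduction

When a posterior density can be evaluated but its gradient is unavailable, the benchmark for Bayesian computation is random walk Metropolis. On a well-conditioned log-concave target in dimension $P$, it needs order $P$ density evaluations per effective sample (Roberts and Rosenthal, 2001; Andrieu et al., 2024). Many methods try to do better by learning the target during a warm-up. The learned object may be a covariance matrix (Haario et al., 2001), an elliptical approximation (Nishihara et al., 2014), a surrogate model (Conrad et al., 2016) or a transport map (Parno and Marzouk, 2018). Since the warm-up is paid for once, even a long one is worthwhile if it makes every later draw cheap.

Marco and Tokdar (2026) make a strong case for this strategy. They prove that elliptical slice sampling (Murray et al., 2010) mixes in $O(\log P)$ steps on a Gaussian target when the auxiliary distribution matches the target, and polynomially slowly when its variance is too large. Their adaptive generalized elliptical slice sampler (AGESS) learns the auxiliary distribution, and in experiments it passes from the slow regime to the fast one. They also observe that its efficiency falls as the target departs from an elliptical shape. Would a richer family and a longer warm-up remove this limitation? More generally, after $N$ evaluations have been spent on learning, how cheap can a draw be?

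The standard theory of query complexity does not answer this question, because it concerns the first draw. For example, the high-dimensional lower bounds of Chewi et al. (2023) use Gaussian targets, which $O(P^2)$ evaluations reveal completely. See OpenAI (2026) and Zhou and Suzuki (2026) for recent work on query complexity. We are not aware of a published result that determines how the cost of a draw depends on the length of the warm-up.

In this paper, we show that the best possible saving is a factor of $\log^2N$, up to logarithms of the dimension. Section 2 states this trade-off and its lower bound. Section 3 constructs a sampler that attains it. Section 4 applies the results to AGESS and other learned samplers, and Section 5 discusses related ideas and limitations. All proofs are in the Supplementary Materials.

## 2 Sampling Cost after a Warm-Up

Throughout, $P\ge2$ and $\gamma=\mathcal N(0,I_P)$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, and $\mu(h)=\int h\,d\mu$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

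**Assumption 1 (Well-Conditioned Target).** Let $0<\eta\le1/2$. The target is $\mu_f(dx)\propto e^{-f(x)}\gamma(dx)$, where $f$ belongs to
$$\mathcal F_\eta=\Big\{f\in C^2(\mathbb R^P):\ f(0)=0,\ \nabla f(0)=0,\ \sup_x\|\nabla^2f(x)\|_{op}\le\eta\Big\}.$$

This is the setting of elliptical slice sampling, with prior $\gamma$ and likelihood $e^{-f}$. The condition number is at most $(1+\eta)/(1-\eta)$. An *evaluation* returns the exact value $f(x)$ at a chosen point. All other computation is free.

**Definition 1 (Adaptive Sampler).** A sampler with budget $N\in\mathbb N$ is a measurable randomized procedure with three stages.

1. *Advice.* It receives a string $a\in\{0,1\}^N$.
2. *Warm-up.* It evaluates $f$ at adaptively chosen points. The whole history is denoted by $\Gamma$.
3. *Draw.* Using $a$, $\Gamma$, fresh randomness and further evaluations, it returns a point with conditional law $\rho_\Gamma$.

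Let $n(f,a)$ and $q(f,a)$ be the expected numbers of evaluations in the second and third stages, and let
$$\operatorname{err}(f,a)=E\|\rho_\Gamma-\mu_f\|_{TV}.$$

Conditioning on $\Gamma$ forces the draw to be new, so returning a stored sample does not count. The third stage can be repeated as often as desired.

Define $q^*(N)$ as the infimum of the numbers $q$ for which some sampler has the following property: for every $f\in\mathcal F_\eta$, there is a string $a$ with
$$n(f,a)\le N,\qquad q(f,a)\le q,\qquad \operatorname{err}(f,a)\le\delta.$$
In particular, the advice may depend on $f$ in any way.

**Theorem 1 (Sharp Trade-Off).** *Let $N\ge P$ and $0<\delta\le1/2$. Then*
$$c\,\frac{\eta^2P}{\log^2N}\ \le\ 1+q^*(N)\ \le\ C\log^8(P/\delta)\left(1+\frac{\eta^2P}{\log^2N}\right).$$
*The upper bound can be attained with a warm-up and no advice, or with advice and no warm-up.*

The logarithmic factor in the upper bound does not involve $N$. The theorem therefore identifies the cost along the whole path from linear to nearly dimension-free scaling. Its lower bound follows from a more precise statement. For $P\le N\le e^{\sqrt P}$, put
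$$\ell=\frac{\log N}{\log P},\qquad \Delta=\frac{\eta^2P}{\ell^2\log(2\ell)}\ \ge\ c\,\frac{\eta^2P}{\log^2N}.$$

**Theorem 2 (Limit of Adaptation).** *Let $P\le N\le e^{\sqrt P}$. For every sampler with budget $N$, there is $f\in\mathcal F_\eta$ such that, simultaneously for all $a\in\{0,1\}^N$,*
$$\operatorname{err}(f,a)\ \ge\ 1-C\,\frac{1+q(f,a)+n(f,a)/N}{\Delta}.$$

Thus a single target defeats all $2^N$ tunings. If $n(f,a)\le N$ and $1+q(f,a)\ll\Delta$, the law of a draw is nearly singular to that target.

The hard log-likelihood is a Gaussian random field whose variance is of order $\Delta$. A typical point of the target lies about $\sqrt\Delta$ standard deviations into the tail of this field, and finding such a point takes order $\Delta$ evaluations. The field decorrelates fast enough that finding $N$ such points gives almost no help with the next one.

The same construction limits the effective sample size per evaluation, one of the metrics reported by Marco and Tokdar (2026).

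**Theorem 3 (Effective Sample Size).** *Let $P\le N\le e^{\sqrt P}$ and $\Delta\ge C$. Consider a procedure that receives $N$ bits of advice, makes at most $N$ evaluations on average, and returns a finite weighted sample $\hat\mu=\sum_iw_i\delta_{x_i}$ with arbitrary real weights. There is $f\in\mathcal F_\eta$ such that, for every advice string,*
$$\sup_{\|\varphi\|_\infty\le1}E\{\hat\mu(\varphi)-\mu_f(\varphi)\}^2\ \ge\ c\,\frac{\Delta}{N}.$$

## 3 The Locally Centered Sampler

To attain the lower bound, we split the target into a coarse part that can be learned and a fine part that is nearly Gaussian. Fix $t\in(0,1]$, and let $Y=X+\sqrt t\,Z$, where $X\sim\mu_f$ and $Z\sim\gamma$ are independent. Write $\nu_f$ for the law of $Y$, $p_f^y$ for the law of $X$ given $Y=y$, and $m_f(y)$ for the mean of $p^y_f$.

The fine part requires a sampler whose cost depends on the distance from a Gaussian and not on $P$. Algorithm 1 represents its state as a normalized sum of $M$ vectors and refreshes one at a time. Under $\gamma$, a refresh has the law of a move along a random ellipse with $\cos\theta=1-1/M$. Below, $A$ is a sufficiently large absolute constant.

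> **Algorithm 1: Sampling from $p\propto e^{-u}\gamma$**
>
> **Input:** a function $u$, a number $\Lambda\ge1$ and an accuracy $0<\epsilon\le1/2$.
>
> 1. Set $L=\log(2\Lambda/\epsilon)$, $R^2=A(\Lambda^2+L)$, $M=\lceil AR^2L\rceil$ and $n=\lceil AML\rceil$.
> 2. Draw $z_1,\dots,z_M$ independently from $\gamma$.
> 3. Repeat $2n$ times:
>    - Choose $j$ uniformly. Set $c_j=M^{-1/2}\sum_{i\ne j}z_i$ and $h(z)=u(c_j+z/\sqrt M)$.
>    - Draw independent pairs $(z,z')\sim\gamma\otimes\gamma$, accepting each with probability $\min\{1,e^{h(z')-h(z)-1}\}$.
>    - At the first acceptance, set $z_j\leftarrow z$.
>
> **Output:** $M^{-1/2}\sum_jz_j$.

**Proposition 1 (Nearly Gaussian Targets).** *For any $u$, Algorithm 1 uses at most $C(\Lambda^2+L)L^2$ evaluations on average. If $\|\nabla^2u\|_{op}\le1/2$ and $p(\|\nabla u\|^2)\le\Lambda^2$, its output law is within $\epsilon$ of $p$ in total variation.*

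For the coarse part, we bound the number of essentially different laws $\nu_f$.

**Proposition 2 (Covering the Smoothed Targets).** *Let $1/P\le t\le1$ and $0<r\le c/P^2$. There is a finite set $\mathcal M\subset\mathcal F_\eta$ with*
$$\log|\mathcal M|\le\exp\{Ct^{-1}\log^3(1/r)\}$$
*such that $\min_{f'\in\mathcal M}\|\nu_f-\nu_{f'}\|_{TV}\le r$ for every $f\in\mathcal F_\eta$.*

> **Algorithm 2: The locally centered sampler**
>
> **Input:** $t\in[1/P,1]$ and $\delta$. Set $r=c\delta^2/P^2$, $\tau=t/(1+t)$ and $n_0=\lceil Cr^{-2}\log(|\mathcal M|/r)\rceil$.
>
> **Warm-up**
> 1. Run Algorithm 1 independently $n_0$ times, with $u=f$, $\Lambda^2=P$ and $\epsilon=r/n_0$. Add independent $\mathcal N(0,tI)$ noise to each output.
> 2. From these points, select $\hat f\in\mathcal M$ by minimum distance estimation over $\{\nu_{f'}:f'\in\mathcal M\}$.
>
> **Draw**
> 1. Draw $y\sim\nu_{\hat f}$ and set $\hat m=m_{\hat f}(y)$.
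> 2. Obtain $W$ from Algorithm 1 with $\Lambda^2=2+2t^2\eta^2P$, $\epsilon=\delta/2$ and
> $$u(w)=f(\hat m+\sqrt\tau\,w)+\sqrt\tau\,\langle w,\ \hat m/\tau-y/t\rangle.$$
> 3. Return $\hat m+\sqrt\tau\,W$.

The auxiliary distribution $\mathcal N(\hat m,\tau I)$ changes with each draw. After rescaling, the Hessian of $-\log p_f^y$ differs from the identity by at most $t\eta$. Since the center is accurate, the cost of a draw is about $t^2\eta^2P$. By Proposition 2, a warm-up of length $N$ reaches $t\approx1/\log N$. Together, these facts explain the square in Theorem 1.

## 4 Illustrative Examples

### 4.1 Adaptive Elliptical Slice Sampling

Take an initial stretch of AGESS as the warm-up and a block of later iterations as the draw. Fix $\eta$, and suppose the warm-up uses at most $P^b$ evaluations on average, where $b\ge1$ is fixed. For large $P$, Theorem 2 gives a target on which any block that reaches error $1/2$ uses at least $c_{b,\eta}P$ evaluations. This holds however close to one the fixed condition number is.

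A longer warm-up does not help a method that retains little of it. Suppose the current state, location and scale matrix are stored with polynomially many bits, and the parameters are then frozen. They can be treated as advice, so the linear bound survives an unlimited warm-up and even oracle tuning. The same applies to any transport map or surrogate of polynomial bit size, including one trained with gradients.

### 4.2 The Price of Sublinear Scaling

For $\eta=1/2$ and fixed $\delta$, the optimal costs are as follows. The upper bound in the first row comes from random walk Metropolis (Andrieu et al., 2024).

| Warm-up $N$ | Evaluations per draw |
|---|---|
| $P^b$, with $b\ge1$ fixed | between $c_bP$ and $O(P\log P)$ |
| $\exp(P^\beta)$, with $0<\beta<1/2$ | $P^{1-2\beta}$, up to powers of $\log P$ |
| $\exp(\sqrt P)$ | at most a power of $\log P$ |

Conversely, a polynomial warm-up gives polylogarithmic cost throughout $\mathcal F_\eta$ exactly when $\eta\lesssim P^{-1/2}$, up to logarithms. This is the width of the fast regime around a Gaussian target.

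## 5 Discussion

Several ingredients come from earlier work.

- **Lower bound.** The hard targets are built from spherical spin glasses (Crisanti and Sommers, 1992), for which the second-moment calculation is standard. Removing advice by repetition and a union bound is a device from time–space trade-offs (Aaronson, 2005; Chung et al., 2020).
- **Sampling the fine part.** The laws $p_f^y$ appear in the proximal sampler (Lee et al., 2021). The two-point rejection step follows Fan et al. (2023). The contraction argument is of Dobrushin type; see Ascolani et al. (2024) for general log-concave Gibbs samplers.
- **Learning the coarse part.** Our cumulant estimate uses the adjusted polynomials of Liu and Li (2022). Transferring spectral information by a Lipschitz transport follows Milman (2018). Gatmiry et al. (2024) exploit the regularity of smoothed scores for Gaussian mixtures.

The results have three limitations. First, they are worst-case statements, and structured posteriors can be much easier, as the case studies of Marco and Tokdar (2026) illustrate. Second, they count evaluations only, and the search over $\mathcal M$ is not computationally practical. Third, Algorithm 2 has a prescribed bias $\delta$ and does not preserve the target exactly. We do not know whether an exactly invariant kernel can attain the full $\log^2N$ saving, or whether Theorem 3 is sharp at all superpolynomial budgets.

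---

# Supplementary Materials

## S1 Review of Strongly Log-Concave Distributions

A density $p\propto e^{-V}$ is $\alpha$-strongly log-concave if $\nabla^2V\succeq\alpha I$. Properties 1–3 concern such a density. For the first two, see Bakry et al. (2014).

**Property 1 (Functional Inequalities).** We have $\operatorname{var}_p(h)\le\alpha^{-1}p(\|\nabla h\|^2)$. For another density $p'$, put $J=p'(\|\nabla\log(p'/p)\|^2)$. The log-Sobolev, Talagrand and Pinsker inequalities give
$$W_2^2(p',p)\le J/\alpha^2,\qquad \|p'-p\|_{TV}^2\le J/(4\alpha).$$
If also $\nabla^2V\preceq\beta I$, the Cramér–Rao and Poincaré inequalities give $\beta^{-1}I\preceq\operatorname{cov}(p)\preceq\alpha^{-1}I$.

**Property 2 (Concentration).** If $h$ is $b$-Lipschitz, then $p(e^{s\{h-p(h)\}})\le e^{s^2b^2/(2\alpha)}$ for all real $s$. Hence $p\{h>p(h)+s\}\le e^{-\alpha s^2/(2b^2)}$ for $s\ge0$. If $p(B)\ge1/2$, then $p\{\operatorname{dist}(\cdot,B)>s\}\le Ce^{-c\alpha s^2}$.

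**Property 3 (Contraction; Caffarelli, 2000).** The law $p$ is the image of $\gamma$ under an $\alpha^{-1/2}$-Lipschitz map.

We also use two general facts.

**Property 4 (Maurey–Pisier Inequality; Pisier, 1986).** For independent $Z,Z'\sim\gamma$ and $h\in C^1$,
$$Ee^{h(Z')-h(Z)}\le Ee^{\pi^2\|\nabla h(Z)\|^2/8}.$$

**Property 5 (Minimum Distance Estimation; Yatracos, 1985; Devroye and Lugosi, 2001).** Suppose one of $K$ known densities is within total variation distance $r$ of a density $\nu$. From $Cr^{-2}\log(K/r)$ independent observations of $\nu$, the minimum distance estimator selects one within $4r$ of $\nu$, with probability at least $1-r$.

Finally, every $\mu_f$ is $1/2$-strongly log-concave. Integration by parts gives $\mu_f(\langle x,x+\nabla f\rangle)=P$, and $\|\nabla f(x)\|\le\eta\|x\|$. Therefore
$$\mu_f(\|x\|^2)\le2P,\qquad \mu_f(\|\nabla f\|^2)\le2\eta^2P.\tag{1}$$

## S2 Proof of Theorems and Propositions

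### S2.1 Theorem 2

Let $k$ be the smallest even integer with $k\ge8\ell$, so that $k\le10\ell$. Set
$$\sigma^2=\frac{c_0\eta^2P}{k^2\log k},$$
where $c_0\le1$ is a small absolute constant. Then $\sigma^2$ and $\Delta$ agree up to absolute constants. The theorem is trivial when $\Delta$ is bounded, so we may assume that $\sigma$, and hence $P$, exceeds any required constant.

Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that is zero on $[0,1/4]$ and one on $[1/2,\infty)$. Let $g$ be a standard Gaussian vector in $(\mathbb R^P)^{\otimes k}$, and define
$$\Phi(x)=(x/\|x\|)^{\otimes k},\qquad \Psi(x)=\sigma\chi(\|x\|/\sqrt P)\,\Phi(x),\qquad f_g(x)=\langle g,\Psi(x)\rangle,$$
with $\Psi(0)=0$. The function $f_g$ is smooth, even and zero near the origin.

**Lemma 1 (Hard Targets).** *With probability at least $0.9$, the function $f=f_g$ belongs to $\mathcal F_\eta$ and satisfies:*

(a) $\|f\|_\infty\le C\sigma\sqrt N$;

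(b) $\mu_f\{f>-\sigma^2/4\}\le4e^{-\sigma^2/4}$ *and* $\mu_f(f)\le-\sigma^2/2+\log4$;

(c) $\mu_f\{x:\langle\Psi(x),\Psi(x')\rangle>\sigma^2/N\}\le N^{-2}$ *for every* $x'$.

*Proof.* For unit vectors $u,v$, let $u(s)=(u+sv)/\|u+sv\|$. At $s=0$ we have $u'\perp u$, $\|u'\|\le1$ and $\|u''\|\le2$. The first derivative of $u(s)^{\otimes k}$ is a sum of $k$ orthogonal tensors of norm at most one. The second derivative consists of $k$ terms containing $u''$, plus twice a sum of $\binom k2$ orthogonal terms containing two copies of $u'$. Thus
$$\|\partial_v^i\Phi(u)\|\le4k,\qquad i=0,1,2.$$

By the product rule, the maps $(u,v)\mapsto\partial_v^i\Phi(u)$ are $Ck^3$-Lipschitz on the product of two unit spheres. For $s\le8k$, their images can therefore be covered by $(Ck^3/s)^{2P}$ balls of radius $s$. Put
$$S=\max_{i\le2}\sup_{u,v}|\langle g,\partial_v^i\Phi(u)\rangle|.$$
Dudley's entropy bound (Vershynin, 2018, Chapter 8) gives
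$$ES\le Ck+C\int_0^{8k}\sqrt{P\log(Ck^3/s)}\,ds\le Ck\sqrt{P\log k}.$$

With probability at least $0.95$, we have $S\le20ES$. Since $\Phi$ is homogeneous of degree zero and $f$ vanishes for $\|x\|\le\sqrt P/4$, the product rule then gives
$$\|\nabla^2f\|_{op}\le C\sigma S/P\le C\sqrt{c_0}\,\eta\le\eta.$$
Also $\|f\|_\infty\le\sigma S$. This implies (a), because $N=P^\ell\ge2^{\ell-1}P\ge c\,Pk^2\log k$.

For (b), let $U,U'$ be independent and uniform on the unit sphere, and put $Z_0=E_Ue^{-\sigma\langle g,\Phi(U)\rangle}$. Then $EZ_0=e^{\sigma^2/2}$ and
$$\frac{EZ_0^2}{(EZ_0)^2}=Ee^{\sigma^2\langle U,U'\rangle^k}\le Ee^{\sigma^2\langle U,U'\rangle^2}\le(1-2\sigma^2/P)^{-1/2}\le1.01.$$
Here we used that the even moments of $\langle U,U'\rangle$ are bounded by those of $\mathcal N(0,1/P)$, and that $\sigma^2\le P/200$. By Chebyshev's inequality, $Z_0\ge e^{\sigma^2/2}/2$ with probability at least $0.95$. In that case,
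$$\gamma(e^{-f})\ge\gamma\{\|x\|\ge\sqrt P/2\}\,Z_0\ge e^{\sigma^2/2}/4.$$
The first claim in (b) follows because $e^{-f}\le e^{\sigma^2/4}$ on the event concerned. The second follows from $0\le D_{\mathrm{KL}}(\mu_f\|\gamma)=-\mu_f(f)-\log\gamma(e^{-f})$.

For (c), we may take $x'\ne0$. Since $P^{-k/8}\le1/N$, the event implies $\|x\|\ge\sqrt P/4$ and
$$|\langle x,x'/\|x'\|\rangle|\ge P^{-1/8}\|x\|\ge P^{3/8}/4.$$
The law $\mu_f$ is symmetric. By Property 2, the probability is at most $2e^{-P^{3/4}/64}\le e^{-2\sqrt P}\le N^{-2}$. ∎

**Lemma 2 (Adaptive Measurements).** *Consider $2^N$ randomized procedures. Each makes a random number $T$ of adaptive linear measurements $\langle g,v_1\rangle,\dots,\langle g,v_T\rangle$. Let $\Pi$ be the orthogonal projection onto the span of its vectors $v_i$. With probability at least $0.9$ over $g$, every one of the procedures satisfies*
$$E(\|\Pi g\|^2\mid g)\le2E(T\mid g)+3N+10.$$

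*Proof.* Fix a procedure, and let $\Pi_i$ project onto the span of its first $\min(i,T)$ vectors. Given its random seed and the first $i-1$ answers, $(I-\Pi_{i-1})g$ is standard Gaussian on the unmeasured subspace. This follows by induction, since each new vector is determined by the seed and the earlier answers.

The increment $\|\Pi_ig\|^2-\|\Pi_{i-1}g\|^2$ is therefore conditionally either zero or $\chi^2_1$. As $Ee^{\chi_1^2/4}=\sqrt2<e^{1/2}$, the process
$$\exp\{\|\Pi_ig\|^2/4-\min(i,T)/2\}$$
is a supermartingale. Fatou's lemma gives $E\exp\{\|\Pi g\|^2/4-T/2\}\le1$, where the integrand is zero if $T=\infty$.

Sum over the procedures and apply Markov's inequality. With probability at least $0.9$, all the corresponding conditional expectations given $g$ are at most $10\cdot2^N$. Jensen's inequality gives the claim whenever $E(T\mid g)<\infty$, and otherwise there is nothing to prove. ∎

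*Proof of Theorem 2.* For each string $a$, consider the following experiment. Run the warm-up once, make $N$ conditionally independent draws $X_1,\dots,X_N$, and evaluate $f_g$ at each draw. Every evaluation is a linear measurement of $g$.

Fix a value of $g$ for which Lemma 1 holds and Lemma 2 holds for these $2^N$ experiments. Put $f=f_g$, fix any $a$, and suppress the arguments $(f,a)$. Then $ET\le n+N(q+1)$.

Call an index $i$ *good* if
$$f(X_i)\le-\sigma^2/4\qquad\text{and}\qquad\langle\Psi(X_i),\Psi(X_l)\rangle\le\sigma^2/N\ \text{ for all }l<i.$$
Given $\Gamma$ and the earlier draws, these conditions define a set of $\mu_f$-measure at least $1-4e^{-\sigma^2/4}-1/N\ge1-C/\sigma^2$. The conditional law of $X_i$ is $\rho_\Gamma$. Hence the number $m$ of good indices satisfies
$$Em\ge N(1-\operatorname{err}-C/\sigma^2).$$

The vector $w=\sum_{i\text{ good}}\Psi(X_i)$ lies in the range of $\Pi$. Moreover,
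$$\|w\|^2\le m\sigma^2+m^2\sigma^2/N\le2m\sigma^2,\qquad |\langle g,w\rangle|\ge m\sigma^2/4.$$
By Cauchy–Schwarz, $\|\Pi g\|^2\ge m\sigma^2/32$. Lemma 2 now gives
$$\frac{N\sigma^2}{32}\left(1-\operatorname{err}-\frac C{\sigma^2}\right)\le2n+2N(q+1)+3N+10.$$
Rearranging proves the theorem. ∎

### S2.2 Theorem 3

Append to the procedure the linear measurement $\langle g,w\rangle=\hat\mu(f_g)$, where $w=\hat\mu(\Psi)$. Fix $g$ satisfying Lemmas 1 and 2, and put $f=f_g$. For any advice string, $E\|\Pi g\|^2\le6N$. Let $\epsilon^2$ denote the supremum in the theorem, which we may assume is finite.

For an independent standard Gaussian tensor $g'$, define the bounded test function
$$\varphi_{g'}(x)=\chi(\|x\|/\sqrt P)\operatorname{sign}\langle g',\Phi(x)\rangle.$$
It satisfies $E_{g'}\{g'\varphi_{g'}(x)\}=\sqrt{2/\pi}\,\Psi(x)/\sigma$. The coordinates of $g'$ are orthonormal in $L^2$, so Bessel's inequality gives
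$$E\|w-\mu_f(\Psi)\|^2\le\frac{\pi\sigma^2}2E_{g'}E\{\hat\mu(\varphi_{g'})-\mu_f(\varphi_{g'})\}^2\le2\sigma^2\epsilon^2.$$
By Lemma 1(c), $\|\mu_f(\Psi)\|^2\le2\sigma^2/N$. Therefore
$$E|\hat\mu(f)|\le(E\|\Pi g\|^2)^{1/2}(E\|w\|^2)^{1/2}\le4\sigma(\sqrt N\epsilon+1).$$
On the other hand, Lemma 1(a,b) gives
$$E|\hat\mu(f)|\ge\sigma^2/2-\log4-C\sigma\sqrt N\epsilon.$$
For large $\sigma$, these inequalities imply $\epsilon\ge c\sigma/\sqrt N$. ∎

### S2.3 Proposition 1

We first record a consequence of Property 4. If $\|\nabla h\|$ is $1/2$-Lipschitz and has mean $b$ under $\gamma$, then
$$Ee^{h(Z')-h(Z)}\le2e^{8b^2}.\tag{2}$$
Indeed, $\xi=\|\nabla h(Z)\|-b$ satisfies $Ee^{s\xi}\le e^{s^2/8}$. Averaging over $s\sim\mathcal N(0,3)$ gives $Ee^{3\xi^2/2}\le2$. It remains to note that $\pi^2(\xi+b)^2/8\le3\xi^2/2+8b^2$.

*Cost.* The variable $h(z')-h(z)$ is symmetric, so every trial is accepted with probability at least $1/(2e)$. The expected number of evaluations is thus at most $Cn\le C(\Lambda^2+L)L^2$.

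*The ideal chain.* For $\mathbf z=(z_1,\dots,z_M)$, put $W=M^{-1/2}\sum_jz_j$ and $\tilde p\propto e^{-u(W)}\gamma^{\otimes M}$. The map $\mathbf z\mapsto W$ has orthonormal rows. Consequently, $\tilde p$ is $1/2$-strongly log-concave, and $W\sim p$ under $\tilde p$. Property 1 and the Lipschitz bound on $\nabla u$ give
$$W_2(\tilde p,\gamma^{\otimes M})\le\Lambda,\qquad\gamma(\|\nabla u\|)\le3\Lambda/2.\tag{3}$$

Consider the exact random scan Gibbs sampler for $\tilde p$. Its conditional laws are proportional to $e^{-h}\gamma$, and they are $\alpha$-strongly log-concave with $\alpha=1-1/(2M)$. For two states at distance $\zeta$, the gradients of the corresponding functions $h$ differ by at most
$$\frac{\sqrt{1-1/M}}{2\sqrt M}\,\zeta\le\frac{\alpha\zeta}{2\sqrt M}.$$
By Property 1, the two conditional laws are within $\zeta/(2\sqrt M)$ in $W_2$, and within $\zeta$ in total variation.

Start two chains from an optimal coupling of $\gamma^{\otimes M}$ and $\tilde p$, and update the same indices in both. For the first $n$ steps, use optimal $W_2$ couplings. Each step multiplies $E\zeta^2$ by at most $1-1/M+1/(4M)$.

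For the next $n$ steps, use maximal couplings. As long as these succeed, the distance does not increase and every updated block agrees. After $2n$ steps, the total variation error of the ideal chain is therefore at most
$$n\Lambda e^{-3n/(8M)}+Me^{-n/M}.\tag{4}$$

*Gradients along the ideal chain.* Define
$$b_j(\mathbf z)=\int\|\nabla u(c_j+z/\sqrt M)\|\,\gamma(dz).$$
This function is $1/2$-Lipschitz. By (3), its mean is at most $3\Lambda/2$ under $\gamma^{\otimes M}$, and hence at most $2\Lambda$ under $\tilde p$. Property 2 gives $\tilde p\{b_j>R\}\le e^{-R^2/4}$.

By (2) and (3), the initial density relative to $\tilde p$ has squared $L^2(\tilde p)$ norm
$$\gamma(e^u)\gamma(e^{-u})\le2e^{18\Lambda^2}.$$
This norm does not increase along the ideal chain. Cauchy–Schwarz then gives, at every step,
$$\operatorname{pr}(b_j>R)\le\sqrt2\,e^{9\Lambda^2-R^2/8}\le2e^{-AL/8}.\tag{5}$$

*Error of one update.* Suppose $b_j\le R$, and write $B=h(z')-h(z)$. Without truncation, the acceptance weight $e^{B-1}$ produces a measure in $z$ that is proportional to $e^{-h}\gamma$ and has mass at least $e^{-1}$. Truncation removes mass $e^{-1}E(e^B-e)_+$. The total variation error of the update is thus at most $E(e^B-e)_+$.

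Take $\lambda=M/(16R^2)\in[1,M]$. Then $\|\nabla(\lambda h)\|$ is $1/2$-Lipschitz and has mean at most $\lambda R/\sqrt M$. By (2),
$$E(e^B-e)_+\le e^{1-\lambda}Ee^{\lambda B}\le2e^{1-\lambda+8\lambda^2R^2/M}\le6e^{-AL/32}.\tag{6}$$

Couple Algorithm 1 with the ideal chain until they first disagree. Its error is at most (4) plus $2n$ times the sum of the bounds in (5) and (6). We have $M\le n\le CA^3e^{5L}$, $\Lambda\le e^L$ and $\epsilon\ge e^{-L}$. The total is therefore at most $\epsilon$ when $A$ is large enough. ∎

### S2.4 Proposition 2

Write $U_f=-\log\nu_f$. We first establish its regularity, then compare nearby laws, and finally cover small balls.

**Lemma 3 (Regularity).** *For $f,f'\in\mathcal F_\eta$,*
$$\nabla U_f(y)=\frac{y-m_f(y)}t,\qquad \tfrac13I\preceq\nabla^2U_f\preceq\tfrac32I,\qquad \nu_{f'}(\|\nabla U_f\|^4)\le CP^2.\tag{7}$$
*Moreover, for every $j\ge1$ and every $y$,*
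$$\|\nabla^{j+1}(U_f-U_{f'})(y)\|^2\le4P\,(j!)^2\,t^{-j-1}.\tag{8}$$

*Proof.* Fix $y$, and let $K$ be the cumulant generating function of $p=p_f^y$. Up to a constant independent of $v$,
$$U_f(y+v)=\frac{\|y+v\|^2}{2t}-K(v/t).\tag{9}$$
This gives the formula for $\nabla U_f$, and also $\nabla^2U_f=I/t-\operatorname{cov}(p)/t^2$. The Hessian of $-\log p$ lies between $(1/t+1/2)I$ and $(1/t+3/2)I$. Property 1 yields the Hessian bounds in (7).

Since $\nu_f(\nabla U_f)=0$ and $\nu_f(\|y\|^2)\le3P$, we obtain $\|\nabla U_f(y)\|\le C(\|y\|+\sqrt P)$. Property 2 then gives the fourth moment bound.

For (8), define the tensor-valued polynomials
$$H_j(x)=\nabla_\theta^je^{\langle\theta,x\rangle-K(\theta)}\big|_{\theta=0}.$$
We have $H_0=1$, and $p(H_j)=0$ for $j\ge1$. If $B$ is a symmetric tensor of order $j$ with slices $B_1,\dots,B_P$, then $\partial_i\langle B,H_j\rangle=j\langle B_i,H_{j-1}\rangle$. The Poincaré constant of $p$ is at most $t$, so induction gives
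$$p(\langle B,H_j\rangle^2)\le t^j(j!)^2\|B\|^2.$$

Differentiating $\partial_iK(\theta)=p(x_ie^{\langle\theta,x\rangle-K(\theta)})$ at zero gives
$$\langle B,\nabla^j\partial_iK(0)\rangle=\operatorname{cov}_p(x_i,\langle B,H_j\rangle)\le t^{(j+1)/2}j!\,\|B\|.$$
Taking the supremum over $\|B\|=1$, squaring and summing over $i$, we find $\|\nabla^{j+1}K(0)\|^2\le P(j!)^2t^{j+1}$. The quadratic term in (9) cancels in $U_f-U_{f'}$, and (8) follows. ∎

**Lemma 4 (Nearby Laws).** *Suppose $\|\nu_f-\nu_{f'}\|_{TV}\le r\le1$, and put $G=\log(\nu_f/\nu_{f'})$. Then*
$$\nu_f\{|G|>1\ \text{or}\ \|\nabla G\|>1\}\le CP\sqrt r.$$
*If $r\le c/P^2$, then also $\nu_f\{G>\lambda\}\le Ce^{-c\lambda}$ for all $\lambda\ge0$.*

*Proof.* Let $\bar G$ be $G$ truncated to $[-1,1]$. Since $|\bar G|\le2|e^{-G}-1|$, both $\nu_f(\bar G^2)$ and $\nu_f\{|G|\ge1\}$ are at most $4r$. Integration by parts, Cauchy–Schwarz and (7) give
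$$\nu_f\big(\|\nabla G\|^2\mathbf 1_{\{|G|<1\}}\big)=-\nu_f\big(\bar G\,\{\operatorname{tr}\nabla^2G-\langle\nabla U_f,\nabla G\rangle\}\big)\le CP\sqrt r.$$
Markov's inequality proves the first claim.

When $r\le c/P^2$, the set $B=\{|G|\le1,\ \|\nabla G\|\le1\}$ has $\nu_f$-measure at least $1/2$. Since $\|\nabla^2G\|_{op}\le2$, we have $G\le1+s+s^2$ within distance $s$ of $B$. Property 2 proves the second claim. ∎

**Lemma 5 (Local Covering).** *Assume the conditions of Proposition 2, and put $L=\log(1/r)$. For any $f_0\in\mathcal F_\eta$, the set*
$$\{f\in\mathcal F_\eta:\|\nu_f-\nu_{f_0}\|_{TV}\le2r\}$$
*can be partitioned into at most $\exp\{\exp(CL^3/t)\}$ cells, such that $\|\nu_f-\nu_{f'}\|_{TV}\le r$ whenever $f$ and $f'$ share a cell.*

*Proof.* Let $j=\lceil C_0L\rceil$, where $C_0$ is a large absolute constant, and let $d=\lceil9j^2/t\rceil$. By (7) and Property 3, $\nu_{f_0}$ is the image of $\gamma$ under a $\sqrt3$-Lipschitz map $T$.

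Let $\mathcal Sh$ be the orthogonal projection of $h\circ T$ in $L^2(\gamma)$ onto the polynomials of degree less than $d$. The Hermite expansion and the chain rule give
$$\nu_{f_0}(h^2)\le\|\mathcal Sh\|_{L^2(\gamma)}^2+\frac3d\,\nu_{f_0}(\|\nabla h\|^2).$$
For $G=U_f-U_{f'}$, apply this successively to the entries of $\nabla G,\dots,\nabla^jG$. We obtain
$$\nu_{f_0}(\|\nabla G\|^2)\le\|v(f)-v(f')\|^2+(3/d)^j\,\nu_{f_0}(\|\nabla^{j+1}G\|^2),\tag{10}$$
where
$$v(f)=\Big((3/d)^{(i-1)/2}\,\mathcal S\nabla^i(U_f-U_{f_0})\Big)_{i=1}^j.$$

By (8), for $1\le i\le j$,
$$(3/d)^i\|\nabla^{i+1}G\|^2\le\frac{4P}t\Big(\frac{3i^2}{dt}\Big)^i\le\frac{4P}te^{-i}.$$
This bounds the last term in (10). Together with (7), it also gives $\|v(f)\|^2\le CP/t$.

The vectors $v(f)$ lie in a Euclidean space of dimension at most $jP^j(P+1)^d\le\exp(CL^3/t)$. Partition the ball of radius $C\sqrt{P/t}$ into sets of diameter at most $e^{-j/2}$. By the usual volume bound, $\exp\{\exp(CL^3/t)\}$ sets suffice. Take their preimages under $v$ as the cells. If $f$ and $f'$ share a cell, (10) gives
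$$\nu_{f_0}(\|\nabla G\|^2)\le(5P/t)e^{-j}.$$

To change the measure to $\nu_f$, split according to whether $\log(\nu_f/\nu_{f_0})\le j/2$. On the complementary event, use Cauchy–Schwarz, (7) and Lemma 4. This gives
$$\nu_f(\|\nabla G\|^2)\le(5P/t)e^{-j/2}+CPe^{-cj}\le r^2$$
for large $C_0$. Property 1, with $\alpha=1/3$, yields $\|\nu_f-\nu_{f'}\|_{TV}\le r$. ∎

*Proof of Proposition 2.* If $f\in\mathcal F_\eta$ and $0\le s\le1$, then $sf\in\mathcal F_\eta$. The derivative in $s$ of the density $\mu_{sf}$ is $-\{f-\mu_{sf}(f)\}\mu_{sf}$. Since $|f(x)|\le\|x\|^2/4$, equation (1) gives
$$\|\nu_{sf}-\nu_{s'f}\|_{TV}\le\|\mu_{sf}-\mu_{s'f}\|_{TV}\le P|s-s'|.$$

For $s=0$, the family $\{\nu_{sf}:f\in\mathcal F_\eta\}$ has one member. An $r$-net for this family at $s$ is a $2r$-net at $\min(1,s+r/P)$. Applying Lemma 5 around each center, and keeping one member of each cell, turns it back into an $r$-net.

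After $\lceil P/r\rceil$ steps we reach $s=1$, with
$$\log|\mathcal M|\le\lceil P/r\rceil\exp(CL^3/t).$$
The first factor is absorbed by increasing $C$. ∎

### S2.5 Theorem 1

For $N\le e^{\sqrt P}$, the lower bound follows from Theorem 2. For larger $N$, it is trivial because $\eta^2P/\log^2N\le1$.

For the upper bound, put $L=\log(P/\delta)$, which is comparable to $\log(1/r)$ in Algorithm 2. By Propositions 1 and 2, there is an absolute constant $C_1$ such that the expected warm-up cost and $\lceil\log_2|\mathcal M|\rceil$ are both at most $\exp(C_1L^3/t)$.

Suppose first that $\log N<C_1L^3$. Use no warm-up, and run Algorithm 1 with $u=f$, $\Lambda^2=1+2\eta^2P$ and $\epsilon=\delta$. Its hypotheses hold by (1). Its cost is at most $C(\eta^2P+L)L^2$, which satisfies the claimed bound.

Otherwise, use Algorithm 2 with
$$t=\max\{1/P,\ C_1L^3/\log N\}.$$
The expected warm-up cost is at most $N$. By (1) and Proposition 1, the warm-up observations are jointly within total variation distance $r$ of $n_0$ independent observations from $\nu_f$. Property 5 therefore gives
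$$\|\nu_{\hat f}-\nu_f\|_{TV}\le4r\tag{11}$$
with probability at least $1-2r$. Alternatively, $N$ bits of advice can name a member of $\mathcal M$ that satisfies (11).

Condition on (11), and fix $y$. With $u$ as in Algorithm 2, the law $p\propto e^{-u}\gamma$ is exactly the law of $(X-\hat m)/\sqrt\tau$ under $p_f^y$. Also $\|\nabla^2u\|_{op}\le\tau\eta\le1/2$.

Let $G=\log(\nu_f/\nu_{\hat f})$. Integration by parts and (7) give
$$p(\nabla u)=-p(w)=-\frac{m_f(y)-\hat m}{\sqrt\tau}=-\frac t{\sqrt\tau}\nabla G(y).$$
Apply the Poincaré inequality to each coordinate of $\nabla u$, and use $t^2/\tau\le2$. This gives
$$p(\|\nabla u\|^2)\le2t^2\eta^2P+2\|\nabla G(y)\|^2.$$
Thus Proposition 1 applies whenever $\|\nabla G(y)\|\le1$. By Lemma 4, this fails on a set of $\nu_f$-measure at most $CP\sqrt r$.

Drawing $y\sim\nu_f$ and then $X\sim p_f^y$ produces $\mu_f$. The error of Algorithm 2 is therefore at most
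$$2r+4r+CP\sqrt r+\delta/2\le\delta,$$
provided the constant in $r=c\delta^2/P^2$ is small enough. By Proposition 1, the expected cost of a draw is at most
$$C(t^2\eta^2P+L)L^2\le CL^3+CL^8\,\frac{\eta^2P}{\log^2N}.$$
This proves the theorem. ∎

## References

Aaronson, S. (2005). Limitations of quantum advice and one-way communication. *Theory of Computing* 1.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34.

Ascolani, F., Lavenant, H. and Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

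Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Chung, K.-M., Guo, S., Liu, Q. and Qian, L. (2020). Tight quantum time-space tradeoffs for function inversion. *FOCS*.

Conrad, P. R., Marzouk, Y. M., Pillai, N. S. and Smith, A. (2016). Accelerating asymptotically exact MCMC for computationally intensive models via local approximations. *J. Amer. Statist. Assoc.* 111.

Crisanti, A. and Sommers, H.-J. (1992). The spherical p-spin interaction spin glass model: the statics. *Z. Phys. B* 87.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

Fan, J., Yuan, B. and Chen, Y. (2023). Improved dimension dependence of a proximal algorithm for sampling. *COLT*.

Gatmiry, K., Kelner, J. and Lee, H. (2024). Learning mixtures of Gaussians using diffusion models. Preprint.

Haario, H., Saksman, E. and Tamminen, J. (2001). An adaptive Metropolis algorithm. *Bernoulli* 7.

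Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Marco, N. and Tokdar, S. T. (2026). Adaptive generalized elliptical slice sampling. arXiv:2605.21659.

Milman, E. (2018). Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory* 8.

Murray, I., Adams, R. P. and MacKay, D. J. C. (2010). Elliptical slice sampling. *AISTATS*.

Nishihara, R., Murray, I. and Adams, R. P. (2014). Parallel MCMC with generalized elliptical slice sampling. *J. Mach. Learn. Res.* 15.

OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.

Parno, M. D. and Marzouk, Y. M. (2018). Transport map accelerated Markov chain Monte Carlo. *SIAM/ASA J. Uncertain. Quantif.* 6.

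Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Roberts, G. O. and Rosenthal, J. S. (2001). Optimal scaling for various Metropolis–Hastings algorithms. *Statist. Sci.* 16.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

Zhou, H. and Suzuki, T. (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
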